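\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title[The fastest Kolmogorov rate for random ratios]{The fastest Kolmogorov rate in the CLT for random ratios and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a fixed Wiener chaos, the distance to the normal law is comparable to the larger of the third and fourth cumulants. We show that for ratios no finite number of cumulants plays this role, and we find the actual limit. As $G$ ranges over the second chaos plus constants, the smallest Kolmogorov distance between $\sqrt T(G-1)/G$ and the normal law is $\exp(-\Theta(T^{1/3}\log T))$. The upper bound persists in every even chaos, whereas in odd chaoses the best rate is $T^{-1/2}$. The proof shows that the reciprocal of a truncated normal variable is a generalized gamma convolution, and determines how well its Thorin measure can be discretized. As applications, we prove that the best rate for von Neumann ratios in dimension $n$ is $\exp(-\Theta(n^{1/3}\log n))$, and we construct weighted minimum contrast estimators of the Ornstein-Uhlenbeck drift that are normal to any prescribed order.
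\end{abstract}

\maketitle

\section{Introduction}

This paper asks how fast a ratio of Gaussian functionals can converge to the normal law. The normalized errors of the usual drift estimators for linear stochastic differential equations are such ratios, and their Kolmogorov distance to a standard normal variable $\N$ controls the coverage error of the associated confidence intervals.

Upper bounds are well developed. The inequality of Michel and Pfanzagl \cite{MP} treats the numerator and the denominator separately, and Kim and Park \cite{KP} obtained sharper bounds for ratios of double integrals. Es-Sebaiy and Alazemi \cite{EA} considered
\begin{equation}\label{EA-ratio}
\frac{\frac1\sigma(G_T-\E G_T)+\frac1{\sqrt T}(A_T+a_T)}{\frac1{\rho\sqrt T}G_T},
\end{equation}
where $G_T-\E G_T$ and $A_T$ belong to the $q$th Wiener chaos $\HC_q$, $a_T\in\R$, $\E G_T\sim\rho\sqrt T$ and $\operatorname{Var}G_T\to\sigma^2$. They bounded its distance to $\N$ by the third and fourth cumulants of the leading part of $G_T$, plus explicit remainders. Extensions appear in \cite{E,EC}. For drift estimators, these results give at best the rate $T^{-1/2}$.

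Without a denominator, cumulant bounds cannot be improved. If $F_n\in\HC_q$ has variance one and converges in law to $\N$, then
\begin{equation}\label{optimal}
d_{Kol}(F_n,\N)\asymp d_{TV}(F_n,\N)\asymp\max\left(|\kappa_3(F_n)|,\kappa_4(F_n)\right).
\end{equation}
This is due to Nourdin and Peccati \cite{NP15} for the total variation distance. See \cite[Corollary 1.2]{CCL} for the Kolmogorov distance and \cite{MPS} for expansions of all orders. It is natural to look for a corresponding lower bound for ratios. A nonlinear transformation can remove skewness \cite{WH}, so some cancellation is possible. But a ratio has very few free parameters, and the cumulants of a chaos variable obey positivity constraints, so one might expect the cancellation to stop after a few orders.

Our aim is to show that it does not, and to find how far it goes. When $A_T=0$, rescaling $G_T$ and $T$ turns \eqref{EA-ratio} into
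\begin{equation}\label{def-Q}
Q_T(G):=\sqrt T\,\frac{G-1}{G}.
\end{equation}
This is the form taken by minimum contrast estimators. Put
\[
\delta_q(T):=\inf\left\{d_{Kol}(Q_T(G),\N):\ G\in\R\oplus\HC_q,\ G\neq0\right\}.
\]
Our main result, Theorem \ref{main}, states that
\begin{equation}\label{intro-main}
\exp\left(-CT^{1/3}\log T\right)\le\delta_2(T)\le\exp\left(-cT^{1/3}\log T\right).
\end{equation}
For the variables attaining the upper bound, the numerator alone is at distance of order $T^{-1/2}$ from $\N$, and the denominator cancels its entire Edgeworth expansion. We deduce that no finite set of cumulants determines the rate of convergence of a ratio. The upper bound holds for every even $q$, while $\delta_q(T)\asymp T^{-1/2}$ for odd $q$. The rate in \eqref{intro-main} is also the best one for von Neumann ratios (Theorem \ref{thm-vN}).

The proof runs as follows. For $Q_T(G)$ to be normal, $G$ must be the reciprocal of a normal variable. We prove that, after a negligible truncation, this reciprocal is a generalized gamma convolution. It thus resembles a positive quadratic form whose eigenvalues are spread continuously. Their density is of order $T$ and vanishes like a square root at an edge, up to a layer of width $T^{-2/3}$. A genuine quadratic form has integer multiplicities. Its eigenvalues can match of order $T^{1/3}$ moments of this density and no more, and each matched moment gains a power of $T$.

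The first step adapts the method of Thorin \cite{Th} and Bondesson \cite{Bo}. The construction of the eigenvalues uses Kane's topological method \cite{Ka}, and the obstruction follows an idea of Bernstein \cite{Be}. For a fixed weight with a square-root edge, the exponent $1/3$ is known from the theory of equal-weight quadrature; see Gilboa and Peled \cite{GP}. Here the weight varies with $T$, and the answer is decided inside its edge layer.

Section \ref{prelim} collects notation and two comparison lemmas. Section \ref{main-sect} contains the main result and its proof. Section \ref{appl} treats von Neumann ratios and minimum contrast estimators.

\section{Preliminaries}\label{prelim}

We work with an infinite-dimensional isonormal Gaussian process, and refer to \cite{NP} for background. The variables $\xi_1,\xi_2,\dots$ are independent and standard normal, and $\varphi_F(\tau)=\E e^{i\tau F}$. The letters $c,C$ denote positive constants, independent of $T$, whose values may change. We write $a\asymp b$ if $cb\le a\le Cb$. The parameter $T$ is always taken large enough.

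\medskip\noindent$\bullet$ \textbf{The second chaos.} Every $F\in\R\oplus\HC_2$ can be written as $\E F+\sum_i\lambda_i(\xi_i^2-1)$ with $\sum_i\lambda_i^2<\infty$. For $j,p\ge2$,
\begin{equation}\label{second}
\kappa_j(F)=\frac{(j-1)!}2\sum_i(2\lambda_i)^j,\qquad \|F\|_p\le(p-1)\|F\|_2.
\end{equation}

\noindent$\bullet$ \textbf{From characteristic functions to distances.} Most variables below satisfy
\[
|\varphi_F(\tau)|=\exp\Big(-\frac14\int\log(1+\tau^2u^2/T)\,\mu(du)\Big)
\]
for a positive measure $\mu$. In the second chaos, $\mu=\sum_i\delta_{2\sqrt T\lambda_i}$. If $\int_{|u|\le C}u^2\mu(du)\ge cT$, concavity of the logarithm gives
\begin{equation}\label{decay}
|\varphi_F(\tau)|\le(1+c\tau^2/T)^{-cT},\qquad\tau\in\R.
\end{equation}

\begin{lemma}\label{fourier}
Let $F$ and $F'$ satisfy \eqref{decay}, and suppose that $\PP(|F'-a|>T^{1/4})\le Ce^{-c\sqrt T}$ for some $a\in\R$. Then
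\[
d_{TV}(F,F')\le C\sqrt T\sup_{|\tau|\le T^{1/4}}|\varphi_F(\tau)-\varphi_{F'}(\tau)|+Ce^{-c\sqrt T}.
\]
\end{lemma}
\begin{proof}
By Fourier inversion and \eqref{decay}, the densities $p_F,p_{F'}$ differ by at most $T^{1/4}$ times the supremum, plus $Ce^{-c\sqrt T}$. Now split $d_{TV}(F,F')=\int(p_{F'}-p_F)_+\,dx$ according to whether $|x-a|\le T^{1/4}$.
\end{proof}

\noindent$\bullet$ \textbf{From distances to cumulants.}

\begin{lemma}\label{moments}
Suppose that $\|F\|_p\le2p\|F\|_2<\infty$ for all $p\ge2$, that $\E e^{|F'|}\le C$, and that $d_{Kol}(F,F')\le\eta\le10^{-5}$. Then
\begin{equation}\label{mom}
|\E F^j|+|\E F'^j|\le T^{Cj},\qquad|\E F^j-\E F'^j|\le T^{Cj}\sqrt\eta,\qquad1\le j\le T.
\end{equation}
For any two variables, \eqref{mom} implies $|\kappa_j(F)-\kappa_j(F')|\le T^{Cj}\sqrt\eta$ for $1\le j\le T$.
\end{lemma}
\begin{proof}
The Paley-Zygmund inequality gives $\PP(F^2\ge\frac12\E F^2)\ge2^{-14}>3\eta$. Comparing with $F'$, we get $\|F\|_2\le C$. Both variables therefore have exponential tails, and their distribution functions differ at $x$ by at most $\min(\eta,Ce^{-2c|x|})\le C\sqrt\eta\,e^{-c|x|}$. Integration gives \eqref{mom}. Finally, $\kappa_j$ is a sum of at most $j^j$ products of moments of total order $j$, with coefficients bounded by $j!$.
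\end{proof}

\section{Main result}\label{main-sect}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following hold for all large $T$.
\begin{itemize}
\item[(a)] There is a positive quadratic form $G_T$ in finitely many Gaussian variables such that
\[
d_{Kol}(Q_T(G_T),\N)\le d_{TV}(Q_T(G_T),\N)\le\exp\left(-cT^{1/3}\log T\right).
\]
\item[(b)] For every nonzero $G\in\R\oplus\HC_2$,
\[
d_{Kol}(Q_T(G),\N)\ge\exp\left(-CT^{1/3}\log T\right).
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
{\rm(a)} If $q$ is even, then $\delta_q(T)\le\exp(-cT^{1/3}\log T)$. If $q$ is odd, then $\delta_q(T)\asymp T^{-1/2}$.

{\rm(b)} For each $p\ge2$ there are positive quadratic forms $G_T'$ having exactly the same first $p$ cumulants as $G_T$, such that $Q_T(G_T')\to\N$ in law but $d_{Kol}(Q_T(G_T'),\N)\ge T^{-Cp}$ for large $T$.
\end{corollary}

\begin{remark}
The lower bound in Theorem \ref{main} concerns the ratios \eqref{def-Q} in the second chaos. We do not claim it for \eqref{EA-ratio} with an arbitrary $A_T$, and we do not determine the exact order of $\log\delta_q(T)$ for even $q\ge4$.
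\end{remark}

\subsection{Discretization of a measure with a soft edge}

Let $\nu=\nu_T$ be a measure on $(0,2]$, and put $\bar\nu(x)=\nu([1+xT^{-2/3},\infty))$. We consider two assumptions.

\medskip\noindent\textbf{Assumption $(\mathcal A_1)$:} $\nu(du)\ge cT\sqrt{1-u}\,du$ on $(0,1)$, and $\int u\,\nu(du)\le CT$.

\medskip\noindent\textbf{Assumption $(\mathcal A_2)$:} $\liminf_{T\to\infty}\bar\nu(x)>0$ for each fixed $x$, and
\[
\bar\nu(x)\le Ce^{-cx^{3/2}}\quad(x\ge0),\qquad\bar\nu(-x)\le C(1+x)^{3/2}\quad(0\le x\le\tfrac12T^{2/3}).
\]

Let $\mathcal P_k$ denote the real polynomials of degree at most $k$, with $\|P\|=\max_{[0,1]}|P|$.

\begin{proposition}\label{quad}
Assume $(\mathcal A_1)$ and $(\mathcal A_2)$.
\begin{itemize}
\item[(i)] For each $M>0$ there is $c_M>0$ with the following property. Let $1\le k\le c_MT^{1/3}$ and $0\le u_0\le1/T$. Let
\[
\ell(P)=\int_{u_0}^2P\,d\nu+e(P),\qquad P\in\mathcal P_k,
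\]
where $e$ is linear, $|e(P)|\le M\|P\|$, and $\ell(1)$ is an integer. Then there are $u_1,\dots,u_{\ell(1)}\in(0,1)$ such that $\sum_iP(u_i)=\ell(P)$ for all $P\in\mathcal P_k$.
\item[(ii)] There is $A>0$ such that, for large $T$, no square-summable real sequence $(u_i)$ satisfies
\begin{equation}\label{nomatch}
\Big|\sum_iu_i^j-\int u^j\,d\nu\Big|\le T^{-T^{1/3}}\qquad\text{for all }2\le j\le AT^{1/3}.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Throughout the proof, $x=T^{2/3}(u-1)$.

(i) Let $k\le T^{1/3}$, and let $P\in\mathcal P_k$ be nonnegative on $[0,1]$. The $L^1$ inequalities of Bernstein and Nikolskii for trigonometric polynomials give
\[
\|P\|+\int_0^1|P'|\le Ck\int_0^{\pi/2}P(\cos^2\alpha)\,d\alpha.
\]
In particular, removing intervals of length $c/k$ at both ends of $[0,\pi/2]$ removes at most half of the last integral. On the remaining interval, $u=\cos^2\alpha$ exceeds $u_0$, and $\sqrt{1-u}\,|du|\ge ck^{-2}d\alpha$. For $u\ge1$, Chebyshev's extremal inequality gives $|P(u)|\le\|P\|e^{2k\sqrt{u-1}}\le\|P\|e^{2\sqrt x}$. Using $(\mathcal A_1)$ below $1$ and $(\mathcal A_2)$ above $1$, we obtain
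\begin{equation}\label{kane}
\ell(P)\ge\frac{cT}{k^3}\Big(\|P\|+\int_0^1|P'|\Big)-(C+M)\|P\|\ge\|P\|+\int_0^1|P'|,
\end{equation}
provided $c_M$ is small.

Let $\mathcal K$ be the compact convex set of functionals $P\mapsto\int_0^1hP'$ on $\mathcal P_k$, with $|h|\le\frac12$. For $\chi\in\mathcal K$, \eqref{kane} shows that $\ell+\chi$ is strictly positive on nonzero polynomials that are nonnegative on $[0,1]$. Hence $p\mapsto\int_0^1e^p-(\ell+\chi)(p)$ is coercive and strictly convex on $\mathcal P_k$. Its minimizer $p$ depends continuously on $\chi$, and $(\ell+\chi)(P)=\int_0^1Pe^p$ for all $P\in\mathcal P_k$.

Put $H(u)=\int_0^ue^p$, so that $H(1)=\ell(1)$, and let $u_i(\chi)=H^{-1}(i-\frac12)$. The function $H(u)-\#\{i:u_i(\chi)\le u\}$ is bounded by $\frac12$ in absolute value and vanishes at $0$ and $1$. Integration by parts shows that
\[
\chi\longmapsto\ell+\chi-\sum_i\delta_{u_i(\chi)}
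\]
maps $\mathcal K$ continuously into itself. Brouwer's theorem gives a fixed point, which proves (i).

(ii) Let $B\ge1$, $u_B=1+BT^{-2/3}$ and $r=\lceil T^{1/3}\rceil$. Define a polynomial $J$ of degree $r-1$ by
\[
J(u_B\cos^2\alpha)=\Big(\frac{\sin r\alpha}{r\sin\alpha}\Big)^2.
\]
All its roots lie in $[0,u_B)$, and $J(u_B)=1$, $J'(u_B)=(r^2-1)/(3u_B)$. Taking $\alpha$ real and then imaginary, and using convexity beyond $u_B$, we get for large $T$
\[
0\le J\le\min\Big(1,\frac2{B-x}\Big)\ \text{ on }[0,u_B],\qquad1+\frac{x-B}8\le J\le e^{3\sqrt x}\ \text{ on }[u_B,\infty).
\]
Put $P_1=u^2J^2$. By $(\mathcal A_1)$, the region $u\le\frac12$ contributes $O(T^{-1/3})$ to $\int P_1d\nu$. By $(\mathcal A_2)$, the region $u>\frac12$, $x\le B/2$ contributes $O(B^{-1/2})$, and the region $x>B/2$ contributes $O(e^{-cB^{3/2}})$. Fix $B$ so that $\int P_1d\nu\le\frac14$ for large $T$.

Next put $P_2=u^2(x-B)J^{2l}$ with $l\ge2$. Since $P_2\ge-2P_1$ on $[0,u_B]$,
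\[
\int P_2\,d\nu\ge-\tfrac12+(9/8)^{2l}\,\bar\nu(B+1).
\]
By $(\mathcal A_2)$, we can fix $l$ so that this is at least $1$ for large $T$.

Both polynomials are divisible by $u^2$, are bounded by $2$ on $[0,1]$, and have degree at most $AT^{1/3}$ with $A=2l+1$. The sums of the absolute values of their coefficients are therefore at most $e^{CT^{1/3}}$. So \eqref{nomatch} would imply $\sum_iP_1(u_i)<1$ and $\sum_iP_2(u_i)>0$. Since $P_1\ge0$ on $\R$ and $P_1\ge1$ on $[u_B,\infty)$, the first inequality forces $u_i<u_B$ for all $i$. But then $P_2(u_i)\le0$ for all $i$, a contradiction.
\end{proof}

\subsection{The reciprocal of a normal variable}

Let $Y$ have the law of $1-\N/\sqrt T$ conditioned to be positive, and put
\[
G^*=1/Y,\qquad F^*=\sqrt T(G^*-1).
\]
Since $Q_T(G^*)=\sqrt T(1-Y)$, we have
\begin{equation}\label{star}
d_{TV}(Q_T(G^*),\N)\le e^{-T/2},\qquad\PP(|F^*|>T^{1/4})\le Ce^{-c\sqrt T}.
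\end{equation}
For $\re s\le0$ we have $\E e^{sTG^*}=L(s)/L(0)$, where
\[
L(s)=\int_0^\infty e^{Tf_s(y)}dy,\qquad f_s(y)=\frac sy-\frac{(y-1)^2}2.
\]
Letting the path leave $0$ in the direction in which $s/y<0$, we continue $L$ analytically to $\Omega=\mathbb C\setminus[0,\infty)$, and across $(0,\infty)$ from above. For $t>0$, $L(t)$ and $L'(t)$ denote the values from above. The path then leaves $0$ along the negative axis, passes below the origin and goes to $+\infty$. Put $W(s)=\im\big(L'(s)\overline{L(s)}\big)$ and $g(u)=e^{-T(u^2/2-u+1)}$. In this subsection, $I_0$ and $K_1$ are modified Bessel functions.

\begin{lemma}\label{ggc}
The variable $G^*$ is a generalized gamma convolution. More precisely,
\begin{equation}\label{thorin}
\frac{L(s)}{L(0)}=\exp\Big(-\int_0^\infty\log(1-s/t)\,\U(dt)\Big),\qquad s\in\Omega,
\end{equation}
where the positive measure $\U$ has density $\varrho=W/(\pi|L|^2)$, and
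\begin{equation}\label{W}
W(t)\ge\pi T\int_0^\infty g(u)I_0(2T\sqrt{ut})\,du,\qquad t>0.
\end{equation}
\end{lemma}

\begin{proof}
For $s,s'<0$, writing $u=y+y'$, we have
\[
L'(s)L(s')-L(s)L'(s')=T\iint\Big(\frac1y-\frac1{y'}\Big)e^{T(s/y+s'/y')}g(u)e^{Tyy'}dy\,dy'.
\]
Put $e^\zeta=y'/y$ and $\sigma=1/y+1/y'$. Then $1/y=(1+e^\zeta)/u$, $1/y'=(1+e^{-\zeta})/u$, $yy'=u/\sigma$ and $dy\,dy'=du\,d\zeta/\sigma$. We insert the identity
\[
\frac{e^{Tu/\sigma}}\sigma=T\int_0^\infty e^{-T\sigma x}I_0(2T\sqrt{ux})\,dx,
\]
and integrate in $\zeta$ by means of
\[
\int_\R e^{-ae^\zeta-a'e^{-\zeta}}\sinh\zeta\,d\zeta=\frac{a'-a}{\sqrt{aa'}}K_1(2\sqrt{aa'}),\qquad a=\frac{T(x-s)}u,\quad a'=\frac{T(x-s')}u.
\]
With $R=\sqrt{x-s}\sqrt{x-s'}$, this gives
\begin{multline}\label{wronskian}
L'(s)L(s')-L(s)L'(s')\\=2T^2(s-s')\int_0^\infty\!\!\int_0^\infty g(u)I_0(2T\sqrt{ux})\,e^{-T(2x-s-s')/u}\,\frac{K_1(2TR/u)}{uR}\,dx\,du.
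\end{multline}

Fix $s_0\in\Omega$. Since $2x-s-s'+2R=(\sqrt{x-s}+\sqrt{x-s'})^2$, for $(s,s')$ near $(s_0,\bar s_0)$ and all $x\ge0$ we have
\[
\re R\ge c(1+x),\qquad\re(2x-s-s'+2R)\ge\max\big(c(1+x),3x-C\big).
\]
Also $|K_1(w)|\le(1+1/\re w)e^{-\re w}$ for $\re w>0$, $I_0(w)\le e^w$ for $w\ge0$, and $2\sqrt{ux}\le\frac{5x}{2u}+\frac{2u^2}5$. So the double integral converges uniformly near $(s_0,\bar s_0)$. Both sides of \eqref{wronskian} are thus holomorphic near the connected set $\{(s,\bar s):s\in\Omega\}$, and they agree there.

For $s'=\bar s$ the integrand is positive. Hence $W(s)>0$ when $\im s>0$. Therefore $L$ has no zeros in $\Omega$, and $L'/L$ maps the upper half-plane into itself and is positive on $(-\infty,0)$. By the characterization of Stieltjes functions \cite[Chapter 7]{SSV},
\[
\frac{L'(s)}{L(s)}=a_0+\int_{[0,\infty)}\frac{\U(dt)}{t-s},\qquad a_0\ge0,\quad\U\ge0.
\]
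Here $a_0=0$ because $G^*$ takes arbitrarily small values, and $\U(\{0\})=0$ because $L(0)<\infty$. This proves \eqref{thorin}.

Finally take $s=t+i\varepsilon$, $s'=\bar s$ and let $\varepsilon\downarrow0$. Since $K_1(w)\sim1/w$ at $0$, the factor $2T^2\varepsilon K_1(2TR/u)/(uR)$ behaves near $x=t$ like $T\varepsilon/((x-t)^2+\varepsilon^2)$. Fatou's lemma in $u$ gives \eqref{W}. In particular $L(t)\ne0$, and Stieltjes inversion gives the density.
\end{proof}

Let $t_*=4/27$. From now until the end of Section \ref{main-sect}, $\nu$ is the image of $2\,\U|_{[t_*/2,\infty)}$ under $t\mapsto u=t_*/t$.

\begin{lemma}\label{edge}
The measure $\nu$ has infinite mass and satisfies $(\mathcal A_1)$ and $(\mathcal A_2)$. Moreover, for imaginary $s$ with $|s|\le1$,
\begin{equation}\label{truncated}
\log\E e^{sTG^*}=-\frac12\int\log(1-su/t_*)\,\nu(du)+O(e^{-cT}).
\end{equation}
\end{lemma}

\begin{proof}
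For $t>0$, let $z>1$ solve $t=z(z-1)^2$. Then
\begin{equation}\label{fprime}
f_t'(y)=-(y-y_+)(y-y_-)h(y),\qquad h(y)=\frac{y+z-1}{y^2},
\end{equation}
where $y_\pm$ are the roots of $y^2-zy+z(z-1)$. With $b=\frac12|z(4-3z)|^{1/2}$, they equal $z/2\pm b$ for $t\le t_*$ and $z/2\pm ib$ for $t\ge t_*$. Put
\[
\Phi=\tfrac12\big(f_t(y_+)+f_t(y_-)\big)=\tfrac34z^2-\tfrac12z-\tfrac12,\qquad D=\re\big(f_t(y_+)-f_t(y_-)\big).
\]
At $t=t_*$ we have $z=\frac43$, $y_\pm=\frac23$, $h(y_\pm)=\frac94$ and $\Phi=\frac16$. Near $t_*$ we have $b\asymp|t-t_*|^{1/2}$, with $D\asymp b^3$ if $t<t_*$ and $D=0$ if $t\ge t_*$.

Let $\gamma_\rho$ be the path formed by the segment from $0$ to $-\rho$, the lower half of the circle $|y|=\rho$, and $[\rho,\infty)$. On the segment, $f_t(y)\le-\frac12-|y|$. On the circle,
\begin{equation}\label{circle}
\re f_t(y)=(1+t/\rho^2)\re y-(\re y)^2+\tfrac12(\rho^2-1).
\end{equation}

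\emph{Step 1: reduction to upper bounds on integrals.} The function $\psi(u)=2\sqrt{ut}-u^2/2+u-1$ satisfies $\psi(z)=2\Phi$, $\psi'(z)=0$ and $\psi''\ge-2$ on $[z,\infty)$. Restrict \eqref{W} to $[z,z+T^{-1/2}]$ and use $I_0(w)\ge ce^w/\sqrt{1+w}$. This gives $W(t)\ge cz^{-1}e^{2T\Phi}$. Also $W\le|L'-aL||L|$ for every real $a$. Hence
\begin{equation}\label{rho}
\frac{ce^{2T\Phi}}{z|L(t)|^2}\le\varrho(t)\le Cz\,e^{-2T\Phi}|L'(t)-aL(t)|^2.
\end{equation}

\emph{Step 2: $|t-t_*|\le\delta$, for a small fixed $\delta$.} By \eqref{fprime} and \eqref{circle}, $\re f_{t_*}<\frac16$ on $\gamma_{2/3}$, except at $y=\frac23$. Near this point $f_{t_*}(y)-\frac16\sim-\frac34(y-\frac23)^3$, so the set $\{\re f_{t_*}<\frac16\}$ consists locally of three sectors of opening $\pi/3$, bisected by the directions $0$ and $\pm2\pi/3$. The path arrives through the sector of direction $-2\pi/3$ and leaves through that of direction $0$. We deform it within these sectors so that it arrives along $\frac23+re^{-2\pi i/3}$ and leaves along $\frac23+re^{i\alpha}$, $0\le r\le r_0$. Here $r_0$ is small and fixed, and $\alpha$ is $0$ or $\pi/12$.

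For $|t-t_*|\le\delta$, with $\delta$ small in terms of $r_0$, move the common endpoint of the two segments to $y_-$. Use $\alpha=\pi/12$ if $t\ge t_*$, and leave along $[y_-,\infty)$ if $t<t_*$. By continuity, the part of the path outside the two segments contributes $O(e^{T(\Phi-c)})$ to $L$ and $L'$, with $c$ independent of $\delta$. We may also assume $|\arg h|\le\pi/12$ on the segments.

For $t\ge t_*$ and $y=y_-+re^{i\omega}$, \eqref{fprime} gives
\[
\frac{d}{dr}f_t(y)=-\big(r^2e^{3i\omega}-2ibre^{2i\omega}\big)h(y).
\]
For $t<t_*$ the same formula holds with $2b$ in place of $2ib$. On each of the non-real segments, both terms in the bracket have argument in $[-\pi/3,\pi/3]$. Thus $\re(f_t(y)-f_t(y_-))\le-c(br^2+r^3)$ there. For $t<t_*$, \eqref{fprime} also gives $f_t(y_+)-f_t(y)\asymp br^2+r^3$ on $[y_-,y_++r_0]$, where now $r=|y-y_+|$.

Put $\beta=b+T^{-1/3}$ and $w=(T\beta)^{-1/2}$. Then
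\[
\int_0^{r_0}e^{-cT(br^2+r^3)}dr\asymp w,\qquad\int_0^{r_0}(b+r)e^{-cT(br^2+r^3)}dr\le C\beta w.
\]
With $a=2T/z$ we have $|T/y-a|\le CT(b+r)$ on the segments. Therefore $|L|\le Cwe^{T\Phi+TD/2}$ and $|L'-aL|\le CT\beta we^{T\Phi+TD/2}$. By \eqref{rho},
\begin{equation}\label{near}
cT\beta e^{-TD}\le\varrho(t)\le CT\beta e^{TD},\qquad|t-t_*|\le\delta.
\end{equation}
For $t<t_*$, put $L_0(t)=\int_{y_-}^\infty e^{Tf_t}>0$. The same estimates give $L_0\asymp we^{Tf_t(y_+)}$ and $|L-L_0|\le Cwe^{Tf_t(y_-)}$. Thus, for $t_*-\delta\le t<t_*$,
\begin{equation}\label{arg}
|L(t)/L_0(t)-1|\le C\sqrt t\,e^{-cT(t_*-t)^{3/2}}.
\end{equation}

\emph{Step 3: $t\ge t_*+\delta$.} Use $\gamma_\rho$ with $\rho^2=z(z-1)$. Then \eqref{circle} equals $\Phi-(\re y-z/2)^2$. Since $\frac12\le z/(2\rho)\le1-c$, the half circle contributes $O(T^{-1/2}e^{T\Phi})$. The negative segment contributes less, and so does $[\rho,\infty)$, because $f_t(\rho)\le\Phi$ and $-f_t'\ge3(t/4)^{1/3}-1\ge c$ there. By \eqref{rho},
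\begin{equation}\label{bulk}
\varrho(t)\ge cT/z\ge cTt^{-1/3},\qquad t\ge t_*+\delta.
\end{equation}

\emph{Step 4: $t\le t_*-\delta$.} Use $\gamma_\rho$ with $\rho=y_-$. Since $t=\rho^2(1-\rho)$ and $\rho<\frac23$, we have $\rho\le\sqrt{3t}$, and \eqref{circle} increases with $\re y\le\rho$. Also $f_t(\rho)\ge-\frac12$. Hence $|L-L_0|\le C\sqrt t\,e^{Tf_t(y_-)}$. On the other hand, $D\ge c$ and $|f_t'|\le C$ on $[y_+,2]$, so $L_0\ge ce^{T(f_t(y_-)+c)}$. Thus \eqref{arg} holds for all $0<t<t_*$.

\emph{Step 5: conclusion.} By \eqref{thorin}, $\pi\,\U((0,t])$ is the continuous determination of $\arg L(t)$ that tends to $0$ as $t\downarrow0$. The right side of \eqref{arg} is at most $\frac12$ for $t\le t_*-B_0T^{-2/3}$, if $B_0$ is a large constant. By \eqref{near}, the interval $[t_*-B_0T^{-2/3},t_*]$ has bounded mass. Therefore
\begin{equation}\label{tail}
\U((0,t])\le C\sqrt t\,e^{-cT(t_*-t)^{3/2}},\qquad0<t\le t_*.
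\end{equation}
Since $\log L$ is convex on $(-\infty,0]$,
\begin{equation}\label{total}
\int\frac{\U(dt)}{1+t}=\frac{L'(-1)}{L(-1)}\le\log\frac{L(0)}{L(-1)}\le CT.
\end{equation}
Assumption $(\mathcal A_1)$ and the infinite mass follow from \eqref{near}, \eqref{bulk} and \eqref{total}. In $(\mathcal A_2)$, the lower bound follows from \eqref{near}, and the bound on $\bar\nu(x)$ from \eqref{tail}. The bound on $\bar\nu(-x)$ follows from \eqref{near} and \eqref{tail} when $x\le cT^{2/3}$, and from \eqref{total} otherwise. Finally, \eqref{tail} gives $\int_0^{t_*/2}\log(1/t)\,\U(dt)\le Ce^{-cT}$, which proves \eqref{truncated}.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
(a) The measure $\nu$ is atomless and has infinite mass near $0$. So we can choose $u_0\in(0,1/T)$ such that $\nu([u_0,2])$ is an integer and $\int_0^{u_0}u\,d\nu\le e^{-T}$. Apply Proposition \ref{quad}(i) with $e=0$ and $k=\lfloor c_1T^{1/3}\rfloor$, and put
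\begin{equation}\label{GT}
G_T=\frac1{2t_*T}\sum_iu_i\xi_i^2,\qquad\text{so that}\qquad\log\E e^{sTG_T}=-\frac12\sum_i\log(1-su_i/t_*).
\end{equation}
Take $s=i\tau/\sqrt T$ with $|\tau|\le T^{1/4}$, and compare with \eqref{truncated}. The interval $(0,u_0)$ contributes $O(e^{-T})$. After its removal, the two Taylor series in $s$ agree up to order $k$. Since $\sum_iu_i\le\int u\,d\nu\le CT$, we obtain
\[
\big|\log\E e^{sTG_T}-\log\E e^{sTG^*}\big|\le CT(CT^{-1/4})^k+Ce^{-cT}\le\exp(-cT^{1/3}\log T).
\]
By $(\mathcal A_1)$, $\sum_iu_i^2=\int_{u_0}^2u^2d\nu\ge cT$. So $\sqrt T(G_T-1)$ and $F^*$ both satisfy \eqref{decay}. Lemma \ref{fourier} and \eqref{star} prove (a), because applying $Q_T$ does not increase the total variation distance.

(b) Let $G=\E G+\sum_i\lambda_i(\xi_i^2-1)$, $F=\sqrt T(G-1)$ and $\eta=d_{Kol}(Q_T(G),\N)$. We may assume $\eta\le10^{-6}$. An event $\{G\le x\}$ says that $Q_T(G)$ lies in an interval or in the complement of an interval. Hence $d_{Kol}(F,F^*)\le2\eta+2e^{-T/2}$.

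Let $G^\circ$ be the generalized gamma convolution defined by \eqref{truncated} without the error term, and let $F^\circ=\sqrt T(G^\circ-1)$. Lemma \ref{fourier} gives $d_{TV}(F^\circ,F^*)\le Ce^{-c\sqrt T}$. Furthermore,
\[
\log\E e^{\pm(F^\circ-\E F^\circ)}\le\frac CT\int u^2d\nu\le C.
\]
As the laws of $F^\circ$ are tight, $\E F^\circ$ is bounded, and so $\E e^{|F^\circ|}\le C$. With $u_i=2t_*T\lambda_i$, we have for $j\ge2$
\[
\kappa_j(F)-\kappa_j(F^\circ)=\frac{(j-1)!}{2(t_*\sqrt T)^j}\Big(\sum_iu_i^j-\int u^jd\nu\Big).
\]
By \eqref{second} and Lemma \ref{moments},
\begin{equation}\label{transfer}
\Big|\sum_iu_i^j-\int u^jd\nu\Big|\le T^{Cj}\big(\eta+e^{-c\sqrt T}\big)^{1/2},\qquad2\le j\le T.
\end{equation}
If $\eta\le\exp(-C'T^{1/3}\log T)$ with $C'$ large, this implies \eqref{nomatch}, contrary to Proposition \ref{quad}(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
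(a) Let $q$ be even and fix $T$. In \eqref{GT}, replace the $\xi_i$ by independent elements $\xi_{i,n}\in\HC_{q/2}$ of variance one that converge in law to $\N$. By the fourth moment theorem, the nontrivial contractions of their kernels tend to zero. By the product formula, $\xi_{i,n}^2-1$ is then within $o(1)$ in $L^2$ of an element of $\HC_q$. Thus $G_T$ is a limit in law of elements of $\R\oplus\HC_q$. Since $Q_T(G_T)$ has a continuous law, $\delta_q(T)\le d_{Kol}(Q_T(G_T),\N)$.

Let $q$ be odd. Approximating $1+\N/\sqrt T$ in law gives $\delta_q(T)\le CT^{-1/2}$. Conversely, let $G\in\R\oplus\HC_q$ and let $\eta=d_{Kol}(Q_T(G),\N)$ be small. The law of $F=\sqrt T(G-1)$ is symmetric about its mean, so its quantiles at the levels $\PP(\N\le x)$, $x=-1,0,1$, are in arithmetic progression. The corresponding quantiles of $F^*$ are $x/(1-x/\sqrt T)+O(e^{-T/2})$, and their second difference is asymptotic to $2/\sqrt T$. The density of $F^*$ is bounded below on $[-2,2]$. Hence $cT^{-1/2}\le d_{Kol}(F,F^*)\le2\eta+2e^{-T/2}$.

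(b) Repeat the construction \eqref{GT} with the same $u_0$, with $k=p+1$, and with $e(P)$ equal to the coefficient of $u^{p+1}$ in $P$. The resulting form $G_T'$ has the same first $p$ cumulants as $G_T$. Since $\sqrt T(G_T-1)\to\N$, its mean and variance tend to $0$ and $1$, by hypercontractivity. Lyapunov's theorem then gives $\sqrt T(G_T'-1)\to\N$, and hence $Q_T(G_T')\to\N$. For $j=p+1$, the left side of \eqref{transfer} is $1+o(1)$. This gives the lower bound.
\end{proof}

\section{Applications}\label{appl}

Let $X$ be the Ornstein-Uhlenbeck process
\begin{equation}\label{OU}
X_0=0,\qquad dX_t=-\theta X_t\,dt+dB_t,
\end{equation}
where $\theta>0$ and $B$ is a Brownian motion. It is observed at the times $t_i=i\Delta_n$, $0\le i\le n$. We consider two kinds of ratio statistics.

\subsection{Von Neumann ratios}

The residuals $X_{t_i}-e^{-\theta\Delta_n}X_{t_{i-1}}$ are independent centered Gaussian variables with a common variance. Their serial correlations, and statistics of Durbin-Watson type, have the form \cite{vN}
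\[
R_n(A)=\frac{\langle A\xi,\xi\rangle}{|\xi|^2},\qquad\xi=(\xi_1,\dots,\xi_n),
\]
with $A$ a real symmetric matrix. Centering and scaling can be absorbed into $A$. Saddlepoint approximations for ratios of quadratic forms are studied in \cite{BP}, and the normal approximation of the analogous ratios with exponential weights in \cite{RW}. The next theorem gives the best possible rate, which to our knowledge has not been determined before.

\begin{theorem}\label{thm-vN}
There are absolute constants $c,C>0$ such that, for all large $n$,
\[
\exp\left(-Cn^{1/3}\log n\right)\le\inf_Ad_{Kol}(R_n(A),\N)\le\exp\left(-cn^{1/3}\log n\right).
\]
\end{theorem}

\begin{proof}
In this proof, $\vartheta=n/2$ and $T=n-1$. We use two known facts about the parabolic cylinder function $D_{-\vartheta}$.

First, by Askey and Wimp \cite{AW} (see also Kerov \cite{Ke}), the even function
\[
m(x)=\frac1{\sqrt{2\pi}\,\Gamma(\vartheta)\,|D_{-\vartheta}(ix)|^2}
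\]
has integral $\vartheta$ and Cauchy transform $-i\vartheta D_{-\vartheta-1}(-iw)/D_{-\vartheta}(-iw)$ for $\im w>0$. Put $Z=\N/\sqrt{2T}$ and $\tilde m(t)=\sqrt{2T}\,m(\sqrt{2T}\,t)$. Since $\E(z+i\N)^{-\vartheta}=e^{z^2/4}D_{-\vartheta}(z)$ for $\re z>0$, integrating the Cauchy transform gives
\begin{equation}\label{MK}
\E(w-Z)^{-\vartheta}=\exp\Big(-\int\log(w-t)\,\tilde m(t)\,dt\Big),\qquad w\notin\R.
\end{equation}

Second, the connection formula for $D_{-\vartheta}(ix)$ and Olver's uniform Airy approximations (\cite{Ol}; see \cite[Sections 12.2(v) and 12.10(vii)]{NIST}) give, uniformly in $t\ge0$,
\begin{equation}\label{airy}
\tilde m(t)\asymp\frac{T^{2/3}\zeta'(t)}{(\mathrm{Ai}^2+\mathrm{Bi}^2)(T^{2/3}\zeta(t))}.
\end{equation}
Here $\zeta$ is the increasing analytic solution of $\zeta\zeta'^2=t^2-1$ with $\zeta(1)=0$, and
\[
(\mathrm{Ai}^2+\mathrm{Bi}^2)(x)\asymp(1+|x|)^{-1/2}\exp\big(\tfrac43x_+^{3/2}\big),\qquad x\in\R.
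\]
Let $\nu$ be the image of $\mathbf 1_{\{t^2\le2\}}\tilde m(t)\,dt$ under $u=t^2$. By \eqref{airy}, both $\nu$ and $2\nu$ satisfy $(\mathcal A_1)$ and $(\mathcal A_2)$, and
\begin{equation}\label{far}
\tilde m(t)\le Ce^{-cTt^2},\qquad t^2\ge2.
\end{equation}

\emph{Upper bound.} Apply Proposition \ref{quad}(i) to $\nu$ with $u_0=0$, $k=\lfloor c_1T^{1/3}\rfloor$ and $e(P)=(\lfloor n/2\rfloor-\nu((0,2]))P(0)$. Let $A$ have the eigenvalues $\pm\sqrt{u_i}$, together with $0$ if $n$ is odd, and call them $a_1,\dots,a_n$. Then $\frac12\sum_i\delta_{a_i}$ has the same moments of orders $0,\dots,k$ as the measure obtained from $\tilde m(t)\,dt$ by moving the mass of $\{t^2>2\}$ to the origin.

For $|a|\le1$, with $Z$ independent of $\xi$, put
\[
F'=\frac1{2\sqrt T}\sum_i(a_i-a)\xi_i^2,\qquad F=\frac{(Z-a)|\xi|^2}{2\sqrt T}.
\]
Then $\PP(R_n(A)\le a)=\PP(F'\le0)$ and $\PP(Z\le a)=\PP(F\le0)$. By \eqref{MK},
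\[
\log\varphi_F(\tau)=-\int\log\Big(1-\frac{i\tau(t-a)}{\sqrt T}\Big)\tilde m(t)\,dt,
\]
and the same formula holds for $F'$ with the measure $\frac12\sum_i\delta_{a_i}$. By Taylor expansion and \eqref{far}, these logarithms differ by at most $CT(CT^{-1/4})^k+Ce^{-cT}$ for $|\tau|\le T^{1/4}$. Both measures are symmetric, so \eqref{decay} holds uniformly in $a$. Bernstein's concentration inequality gives $\PP(|F'-\E F'|>T^{1/4})\le2e^{-c\sqrt T}$. Lemma \ref{fourier} therefore applies. Since $|R_n(A)|\le1$ and $\PP(|Z|>1)\le2e^{-T}$, the matrix $\sqrt{2T}A$ gives the upper bound.

\emph{Lower bound.} Let $A$ be arbitrary, with eigenvalues $a_i$. Put $R=R_n(A)$, and suppose that $\eta=d_{Kol}(R,\N)\le10^{-5}$. The variable $R$ is independent of $\gamma=|\xi|^2/2$, and $R\gamma\in\R\oplus\HC_2$. So \eqref{second} gives $\|R\|_p\le2p\|R\|_2$. By Lemma \ref{moments}, \eqref{mom} holds for $R$ and $\N$. It then holds for $R\gamma$ and $\N\gamma$, with $\N$ independent of $\gamma$. By \eqref{second} and \eqref{MK}, their cumulants of order $j$ are $\frac12(j-1)!\sum_ia_i^j$ and $(j-1)!\int x^jm(x)\,dx$. Putting $u_i=a_i^2/(2T)$ and using \eqref{far}, we get
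\[
\Big|\sum_iu_i^j-2\int u^jd\nu\Big|\le T^{Cj}\sqrt\eta+Ce^{-cT},\qquad2\le j\le\sqrt T.
\]
Proposition \ref{quad}(ii), applied to $2\nu$, completes the proof.
\end{proof}

\subsection{Weighted minimum contrast estimators}

Now let $T=n\Delta_n$. The approximate minimum contrast estimator $\widetilde\theta_n=(\frac2n\sum_iX_{t_i}^2)^{-1}$ is the reciprocal of a quadratic form. For this estimator, \cite{EA} gives
\begin{equation}\label{EA-rate}
d_{Kol}\Big(\sqrt{\tfrac T{2\theta}}\,(\theta-\widetilde\theta_n),\N\Big)\le C\max\big(T^{-1/2},\Delta_n^2\big).
\end{equation}
Theorem \ref{main} does not by itself produce a better estimator, because the eigenvalues of a quadratic form in $X$ depend on the unknown $\theta$. We show that a single form can achieve any finite order of cancellation for all $\theta$ at once.

\begin{theorem}\label{thm-OU}
For each integer $m\ge1$ there are a constant $v>0$ and nonnegative quadratic forms $V_n$ in $(X_{t_0},\dots,X_{t_n})$, none of them depending on $\theta$, such that $\widehat\theta_n=1/V_n$ satisfies
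\[
d_{Kol}\Big(\sqrt{\tfrac T{v\theta}}\,(\theta-\widehat\theta_n),\N\Big)\le C\big(T^{-m}+\Delta_n\log T\big)
\]
for every $\theta>0$, all $\Delta_n\le1$ and all large $T$. The constant $C$ depends only on $m$ and $\theta$.
\end{theorem}

This bound is of smaller order than \eqref{EA-rate} whenever $\Delta_n\log T=o(T^{-1/2})$. The price is a larger asymptotic variance: the construction gives $v>2$.

Fix $p=4m+6$. Call $\phi$ \emph{admissible} if it is a finite sum of functions with disjoint compact supports, each of which vanishes to the left of some point $r_0$ and is smooth on $[r_0,\infty)$. Put $c_l(\phi)=\int\phi\,\phi^{(l)}$, with derivatives taken on the smooth pieces, and $\mathbf c(\phi)=(c_0(\phi),\dots,c_{p-1}(\phi))$. Watson's lemma, applied to $u\mapsto\int\phi(r)\phi(r+u)\,dr$, gives
\begin{equation}\label{watson}
\iint\phi(r)\phi(r')\frac{e^{-R|r-r'|}}{2R}\,dr\,dr'=\sum_{l=0}^{p-1}c_l(\phi)R^{-l-2}+O(|R|^{-p-2}),\qquad|\arg R|\le\frac\pi4.
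\end{equation}

\begin{lemma}\label{profile}
Let $\mathcal O=\{\mathbf c\in\R^p:c_0>0,\ c_1<0\}$. For every $\mathbf c\in\mathcal O$ and $\delta>0$, there is an admissible $\phi$ supported in $[0,\delta]$ with $\mathbf c(\phi)=\mathbf c$.
\end{lemma}

\begin{proof}
If $\phi$ is smooth on $[0,\infty)$, then $c_0=\int\phi^2$ and $c_1=-\phi(0)^2/2$, so these two values can be prescribed. For $l\ge2$, let $\chi$ be smooth and compactly supported in $[0,\infty)$, and equal to $r^{l-1}/(l-1)!$ near $0$. Adding $a\varepsilon^{l-1}\chi(r/\varepsilon)$ to $\phi$ leaves $\phi(0)$ unchanged. As $\varepsilon\to0$, it changes $c_j$ by $o(1)$ for $j<l$, and it changes $c_l$ by $-a\phi(0)+o(1)$. Treating $l=2,\dots,p-1$ in turn, we see that the attainable vectors are dense in $\mathcal O$, for every $\delta$.

Each point of $\mathcal O$ is a positive linear combination of $p$ points of any dense subset. Since $\mathbf c(a\phi)=a^2\mathbf c(\phi)$, and $\mathbf c$ is translation invariant and additive over disjoint supports, the lemma follows.
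\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-OU}]
\emph{Step 1: the target.} Let $G^*$ be defined as in Section \ref{main-sect}, with a large parameter $S$ in place of $T$. Apply the saddle point method to $\int_{1/2}^{3/2}e^{Sf_s(y)}dy$ at the nondegenerate critical point $y(s)$ near $1$. For small imaginary $s$, this gives
\begin{equation}\label{target}
\E e^{sSG^*}=\exp\Big(\sum_{l=-1}^{p-1}S^{-l}\Lambda_l(s)+O(S^{-p})\Big)+O(e^{-S/8}).
\end{equation}
The functions $\Lambda_l$ are analytic near $0$, vanish at $0$ and have real Taylor coefficients. The derivative $\Lambda_{-1}'=1/y(s)$ solves $r=1+sr^3$. It is therefore the generating function of the Fuss-Catalan numbers:
\[
\Lambda_{-1}'(s)=\sum_{j\ge0}\frac1{2j+1}\binom{3j}js^j.
\]

\emph{Step 2: the leading weights.} In terms of rising factorials,
\[
\frac1{2j+1}\binom{3j}j\Big/\binom{2j}j=\Big(\frac{27}{16}\Big)^j\frac{(1/3)_j\,(2/3)_j}{(1/2)_j\,(3/2)_j}.
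\]
These are the moments of $\frac{27}{16}B_1B_2$, where $B_1\sim\mathrm{Beta}(\frac13,\frac16)$ and $B_2\sim\mathrm{Beta}(\frac23,\frac56)$ are independent (see \cite{MPZ} for factorizations of this kind). Denote the nodes and weights of the $p$-point Gauss quadrature of this law by $h_i/4$ and $\ell_ih_i/4$. The $h_i$ are distinct, and $h_i,\ell_i>0$. With $\beta_i=\sqrt{1-h_is}$, comparison of derivatives gives
\begin{equation}\label{leading}
\sum_{i=1}^p\frac{\ell_i}2(1-\beta_i)=\Lambda_{-1}(s)+O(s^{p+1}).
\end{equation}
Fix $v>\sum_i\ell_i$ and disjoint closed intervals $J_i\subset(0,v)$ of lengths $\ell_i$. The process $\widetilde X_r=\sqrt{v/T}\,X_{rT/v}$, $0\le r\le v$, satisfies \eqref{OU} with parameter $S=\theta T/v$.

\emph{Step 3: the quadratic form.} Let $M$ be a positive integer and $\mathbf c_i^\pm\in\mathcal O$. By Lemma \ref{profile}, choose admissible functions $\phi_{i,a}^\pm$, $1\le a\le M$, with pairwise disjoint supports in the interior of $J_i$ and $\mathbf c(\phi_{i,a}^\pm)=\mathbf c_i^\pm$. Put
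\[
\Gamma=\frac12\sum_{i=1}^p\bigg[h_i\int_{J_i}\widetilde X^2+\frac1M\sum_{a=1}^M\bigg(\Big(\int\phi_{i,a}^+\widetilde X\Big)^2-\Big(\int\phi_{i,a}^-\widetilde X\Big)^2\bigg)\bigg].
\]
We claim that, uniformly for small complex $s$,
\begin{align}
\log\E e^{sS^2\Gamma}=\sum_{i=1}^p\bigg[&\frac{S\ell_i}2(1-\beta_i)-\frac12\log\frac{(1+\beta_i)^2}{4\beta_i}\nonumber\\
&-\frac M2\sum_\pm\log\Big(1\mp\frac sM\sum_{l=0}^{p-1}c_{i,l}^\pm S^{-l}\beta_i^{-l-2}\Big)\bigg]+O(S^{-p}).\label{actual}
\end{align}
Indeed, write $\Gamma=\frac12\langle K\widetilde X,\widetilde X\rangle$. The left side is $-\frac12\log\det(I-sS^2K\Sigma)$, where the covariance operator $\Sigma$ has norm at most $S^{-2}$. Let $\Sigma_i$ be the operator on $L^2(J_i)$ with kernel $e^{-S|r-r'|}/(2S)$. On $\bigcup_iJ_i$, the operator $\Sigma-\bigoplus_i\Sigma_i$ has bounded rank and norm $O(e^{-cS})$. So the blocks may be treated separately.

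The operator $\Sigma_i$ is the inverse of $S^2-\partial_r^2$, with boundary conditions $\psi'=S\psi$ on the left and $\psi'=-S\psi$ on the right. Put $R=S\beta_i$. Solving this boundary value problem gives the classical formula
\[
\det(I-sS^2h_i\Sigma_i)=e^{-S\ell_i}\,\frac{(R+S)^2e^{R\ell_i}-(R-S)^2e^{-R\ell_i}}{4RS}.
\]
The resolvent $\Sigma_i(I-sS^2h_i\Sigma_i)^{-1}$ is the inverse of $R^2-\partial_r^2$ with the same boundary conditions. Its kernel is $e^{-R|r-r'|}/(2R)+O(e^{-cS})$ on compact subsets of the interior of $J_i$. The finite-rank part of $K$ thus contributes a $2M\times2M$ determinant whose off-diagonal entries are $O(e^{-cS})$ and whose diagonal entries are given by \eqref{watson}. This proves \eqref{actual}.

\emph{Step 4: matching.} We require that the coefficients of $s^jS^{-l}$, for $1\le j\le p$ and $0\le l\le p-1$, agree in \eqref{actual} and in the exponent of \eqref{target}. These are $p^2$ polynomial equations in $\varepsilon=1/M$ and the $c_{i,l}^\pm$. At $\varepsilon=0$ they prescribe, for each $l$, the first $p$ Taylor coefficients of
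\[
\frac12\sum_{i=1}^p(c_{i,l}^+-c_{i,l}^-)(1-h_is)^{-l/2-1}.
\]
Up to nonzero row factors, this is a Vandermonde system in the distinct numbers $h_i$, so it is invertible. Since $\mathcal O-\mathcal O=\R^p$, it has a solution with all $\mathbf c_i^\pm\in\mathcal O$. Keep the $\mathbf c_i^-$ fixed. The implicit function theorem then gives solutions $\mathbf c_i^+\in\mathcal O$ for all large $M$. Fix such an $M$ with $c_{i,0}^-/M<h_i$ for all $i$. By Bessel's inequality, $K$ is positive definite on $L^2(\bigcup_iJ_i)$. None of these choices involves $\theta$.

Put $F=\sqrt S(S\Gamma-1)$ and $F^*=\sqrt S(G^*-1)$. By \eqref{target}--\eqref{actual}, $|\varphi_F(\tau)-\varphi_{F^*}(\tau)|\le CS^{1-p/4}$ for $|\tau|\le S^{1/4}$. The eigenvalues of $F$ are $O(S^{-1/2})$ and its variance tends to $1$, so \eqref{decay} holds. Lemma \ref{fourier} gives
\begin{equation}\label{continuous}
d_{TV}(F,F^*)\le CS^{3/2-p/4}=CS^{-m}.
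\end{equation}

\emph{Step 5: sampling.} Define $\Gamma_n$ and $F_n$ by replacing $X_t$ with $X_{[t]}$, where $[t]=\Delta_n\lfloor t/\Delta_n\rfloor$. Consider the increments of $\E[X_tX_{t'}]$ and of its square over the rectangle with corners $([t],[t'])$ and $(t,t')$. They are $O(\Delta_n)$ if $[t]=[t']$, and $O(\Delta_n^2e^{-\theta|t-t'|})$ otherwise. Also $\int_0^T|\E X_t^2-\E X_{[t]}^2|\,dt\le C\Delta_n$. By Wick's formula, for bounded $w$ and $j=1,2$,
\[
\Big\|\frac1T\int_0^Tw(t/T)\big(X_t^j-X_{[t]}^j\big)dt\Big\|_2\le\frac{C\Delta_n}{\sqrt T}.
\]
It follows that $\|F_n-F\|_2\le C\Delta_n$. By \eqref{second}, $\PP(|F_n-F|>C\Delta_n\log T)\le T^{-m}$. Since $F^*$ has a bounded density, \eqref{continuous} yields
\[
d_{Kol}(F_n,F^*)\le C\big(T^{-m}+\Delta_n\log T\big).
\]
Finally set $V_n=T\Gamma_n/v$, which is almost surely positive for large $T$. Then
\[
\sqrt{\tfrac T{v\theta}}\,(\theta-\widehat\theta_n)=Q_S(S\Gamma_n).
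\]
The map $Q_S$ is increasing on $(0,\infty)$, so the result follows from \eqref{star}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} R. Askey and J. Wimp, Associated Laguerre and Hermite polynomials, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 96 (1984), 15--37.

\bibitem{Be} S. N. Bernstein, Sur les formules de quadrature de Cotes et Tchebycheff, \emph{C. R. Acad. Sci. URSS} 14 (1937), 323--326.

\bibitem{Bo} L. Bondesson, \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}, Lecture Notes in Statistics 76, Springer, 1992.

\bibitem{BP} R. W. Butler and M. S. Paolella, Uniform saddlepoint approximations for ratios of quadratic forms, \emph{Bernoulli} 14 (2008), 140--154.

\bibitem{CCL} H. Chen, Y. Chen and Y. Liu, Optimal Sobolev rate for Gaussian density approximation of Wiener chaos vectors, arXiv:2609.07066.

\bibitem{E} K. Es-Sebaiy, A quantitative CLT on a finite sum of Wiener chaoses and applications to ratios of Gaussian functionals, arXiv:2412.16991.

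\bibitem{EA} K. Es-Sebaiy and F. Alazemi, New Kolmogorov bounds in the CLT for random ratios and applications, arXiv preprint, December 2023.

\bibitem{EC} K. Es-Sebaiy and Y. Chen, New Berry-Esseen bounds for parameter estimation of Gaussian processes observed at high frequency, arXiv:2603.05163.

\bibitem{GP} S. Gilboa and R. Peled, Chebyshev-type quadratures for doubling weights, \emph{Constr. Approx.} 45 (2017), 193--216.

\bibitem{Ka} D. M. Kane, Small designs for path-connected spaces and path-connected homogeneous spaces, \emph{Trans. Amer. Math. Soc.} 367 (2015), 6387--6414.

\bibitem{Ke} S. Kerov, Interlacing measures, in \emph{Kirillov's Seminar on Representation Theory}, Amer. Math. Soc. Transl. Ser. 2, 181 (1998), 35--83.

\bibitem{KP} Y. T. Kim and H. S. Park, Optimal Berry-Esseen bound for statistical estimations and its application to SPDE, \emph{J. Multivariate Anal.} 155 (2017), 284--304.

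\bibitem{MPS} P. Mansanarez, G. Poly and Y. Swan, Edgeworth expansion on Wiener chaos, arXiv:2510.14002.

\bibitem{MP} R. Michel and J. Pfanzagl, The accuracy of the normal approximation for minimum contrast estimates, \emph{Z. Wahrsch. Verw. Gebiete} 18 (1971), 73--84.

\bibitem{MPZ} W. M{\l}otkowski, K. A. Penson and K. \.Zyczkowski, Densities of the Raney distributions, \emph{Doc. Math.} 18 (2013), 1573--1596.

\bibitem{vN} J. von Neumann, Distribution of the ratio of the mean square successive difference to the variance, \emph{Ann. Math. Statist.} 12 (1941), 367--395.

\bibitem{NP} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus}, Cambridge University Press, 2012.

\bibitem{NP15} I. Nourdin and G. Peccati, The optimal fourth moment theorem, \emph{Proc. Amer. Math. Soc.} 143 (2015), 3123--3133.

\bibitem{Ol} F. W. J. Olver, Uniform asymptotic expansions for Weber parabolic cylinder functions of large orders, \emph{J. Res. Nat. Bur. Standards} 63B (1959), 131--169.

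\bibitem{NIST} F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{RW} M. Rzeszut and M. Wojciechowski, B-splines approximate the Gaussian density and Hermite functions in Schwartz seminorms, arXiv:2507.04507.

\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v cek, \emph{Bernstein Functions}, 2nd ed., De Gruyter, 2012.

\bibitem{Th} O. Thorin, On the infinite divisibility of the lognormal distribution, \emph{Scand. Actuar. J.} (1977), 121--148.

\bibitem{WH} E. B. Wilson and M. M. Hilferty, The distribution of chi-square, \emph{Proc. Natl. Acad. Sci. USA} 17 (1931), 684--688.

\end{thebibliography}
\end{document}
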